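# Online Sampling Optimization with Many Small Rooms: Regret without Batching and the Cost of Re-Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online sampling optimization (OSO) completes an online instance with one sample of future demand, solves it, and implements the decisions for the current requests. Baxi et al. (2025) deployed OSO for rack placement and proved guarantees that need either large capacities or large batches. We determine its regret when neither is available. Suppose that $n$ requests arrive in $T$ batches, that each room holds at most $k$ requests, and let $\kappa=\min\{k,T\}$. With a bounded number of request types and a solver that cannot tell real requests from sampled ones, the worst-case regret is $\Theta(\min\{n,\kappa\sqrt n\})$ if the sample is redrawn in every period. It is $\Theta(\sqrt{\kappa n})$, for $\kappa\le n/\log^4n$, if one sample is kept throughout. Thus OSO is asymptotically optimal without batching for rooms of bounded size, but re-sampling squares the factor that multiplies $\sqrt n$. The upper bounds allow multi-rack and failover constraints, and the first extends to continuous requirements. The lower bounds hold in bin packing with four item sizes. For $k\le n^{1/4}$, they hold in rack placement for every such solver.

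## 1. Introduction

Data centers grow by adding rooms. The rows, power devices and cooling zones within a room keep their size, and a single request can take a sizable share of any of them. Placement decisions therefore remain combinatorial at every scale.

Baxi et al. (2025) make these decisions with OSO and support it with two theorems. The first gives a $(1-\varepsilon)$-approximation in online resource allocation. It requires every capacity to be very large relative to every request, and it omits the constraint that keeps the racks of a request in one row. The second gives regret $O(n\log^{3/4}q/\sqrt q)$ in bin packing with batches of size $q$, provided that $q$ grows with $n$. It concerns a modified algorithm that draws its sample only once, a change made for ease of analysis. We call the original algorithm *fresh* OSO and the modified one *frozen* OSO.

These results leave out the regime of many small rooms and small batches. This paper asks how much OSO loses there, and whether it matters that the sample is redrawn. Its contributions are as follows:

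- *Guarantees without large capacities or batches.* Fresh OSO has regret $O(\kappa\sqrt n)$ and frozen OSO has regret $O(\sqrt{\kappa n})$. The rooms may all differ and may carry arbitrary packing constraints, so the results cover the full rack placement formulation. Fresh OSO is also asymptotically optimal in unbatched bin packing for every fixed size distribution.
- *Matching lower bounds.* Both rates are attained in bin packing. Hence batching improves the worst case only once the number of batches falls below the number of requests that fit in a room.
- *A separation between the two variants.* When the bin capacity and the batch size both equal $\sqrt n$, frozen OSO has regret $O(n^{3/4})$, whereas fresh OSO can have linear regret. In rack placement, a polynomial gap persists however ties among optimal plans are broken, as long as real and sampled requests are treated alike.

## 2. Literature Review

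**Sampling and re-optimization.** Acting on the hindsight solutions of sampled futures is a long-standing idea (Mercier and Van Hentenryck 2007, Besbes et al. 2022). Besides Baxi et al. (2025), the closest work is Chen et al. (2023). They analyze a fresh single-sample policy for dynamic matching, where each supply unit serves one request ($k=1$). Both papers use the exchangeability of the current request with the others, as did Kesselheim et al. (2014). With small rooms that hold several requests, one placement changes which combinations remain possible, and a further argument is needed.

Xu et al. (2026) and Yang et al. (2026) re-solve against one fixed sample in online linear programming and welfare maximization. Ghuge et al. (2025) give a single-sample pricing algorithm for large budgets. Frequent re-solving is known to hurt some fluid policies (Bumpensanti and Wang 2020, Chen 2026). We know of no earlier tight regret bound for OSO with $k>1$, and of no earlier separation of its two variants.

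**Stochastic bin packing.** Dedicated algorithms achieve regret $O(\sqrt n\log^{3/4}n)$ (Rhee and Talagrand 1993), $O(\sqrt n)$ with a known horizon (Liu and Li 2021), and distribution-dependent constant regret for discrete sizes (Banerjee and Freund 2024). Darmasubramanian et al. (2026) obtain asymptotic optimality for non-identical distributions by following a packing built from one sample. We do not improve these rates. Our subject is the general-purpose algorithm, and our lower bounds quantify how far it can fall behind them.

We borrow the configuration linear program (Gilmore and Gomory 1961), grouping of sizes (Fernandez de la Vega and Lueker 1981), monotone matching (Rhee and Talagrand 1993), and the tracking of hindsight values along a trajectory (Vera and Banerjee 2021).

## 3. The Placement Problem

### 3.1. Problem Statement and Notation

**Inputs: demand.** A total of $n=Tq$ i.i.d. requests arrive in $T$ batches of size $q\ge1$. A request has a type $(w,u)\in\{1,\dots,W\}\times[0,1)^d$. Its class $w$ has an arbitrary distribution, and $u$ is uniform and independent of $w$. We write $(w,u)\le(w',u')$ if $w=w'$ and $u\le u'$ coordinatewise. The case $d=0$ is that of $W$ discrete types.

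**Inputs: rooms.** There are finitely many *regular* rooms and an unlimited supply of identical *spare* rooms. Each room has a finite set of positions. A *load* is a multiset of type–position pairs. Room $m$ has a family of feasible loads, including the empty one, and a value $v_m(\sigma)$ for each feasible load $\sigma$. We assume:

- (A1) Removing a request preserves feasibility. Replacing a request by one of smaller type, in the same position, preserves feasibility and value.
- (A2) Regular rooms have values in $[0,1]$. A spare room has value $0$ if empty and $-\omega$ otherwise, where $\omega\in[0,1]$.
- (A3) Any single request fits in one spare room. So do the requests of any feasible load of any room.
- (A4) A feasible load contains at most $k$ requests.

**Decisions.** Each request is irrevocably given a room and a position in the period in which it arrives. The objective is the total value of the rooms. A *state* $s=(\sigma_m)_m$ records the current loads. A *plan* for a list $Z$ of requests places all of them feasibly on top of $s$, and $V(s,Z)$ is the largest total value of a plan. The regret is $\mathrm{Reg}=\mathbb E[\mathrm{OPT}]-\mathbb E[\mathrm{ALG}]$, where $\mathrm{OPT}$ is the hindsight optimum. Throughout, $\kappa=\min\{k,T\}$.

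### 3.2. Special Cases

**Rack placement.** A position specifies a row and a split of the racks among its tile groups. Feasibility is given by the linking, space, cooling, power and failover constraints of Baxi et al. (2025). Rooms that share equipment count as one room. Rewards are scaled so that a room earns at most one, and rejection is placement in a spare room with $\omega=0$.

The class records the number of racks and the reward. Power and cooling needs may be any nondecreasing functions of $u$. Thus $d=1$ covers cooling that increases with power, and $d=2$ covers independent requirements.

**Bin packing.** There are no regular rooms, and the bins are spare rooms with $\omega=1$. Any size distribution is obtained from its quantile function with $W=d=1$. With positive integer sizes and capacity $B$, we can take $k=B$. Items are committed to bins in the usual sense; we do not study the arc-flow encoding used in the companion of Baxi et al. (2025).

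## 4. Online Sampling Optimization

### 4.1. The Algorithm

In period $t$, OSO forms a list $Z_t$ of the $q$ arrivals and $n-tq$ sampled requests. A solver returns an optimal plan for $(s_{t-1},Z_t)$. The arrivals are placed as planned, which gives $s_t$, and the rest of the plan is discarded. No regularizer is used.

- *Fresh OSO* draws an independent sample in every period.
- *Frozen OSO* draws $T$ batches at the start, and uses batches $t+1,\dots,T$ in period $t$.

The solver is *blind* if the list is shuffled uniformly and the plan depends only on the shuffled list and on earlier periods. It may otherwise break ties arbitrarily. This includes the equivariant solvers of Baxi et al. (2025), and any solver can be made blind by shuffling its input.

### 4.2. Theoretical Results: Regret Guarantees

Below, $c$, $C$ and $\kappa_0$ denote positive absolute constants, and $C_d$ depends only on $d$. Proofs are in the Electronic Companion.

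**Theorem 1.** *For $d\ge1$, fresh OSO with a blind solver satisfies*
$$\mathrm{Reg}\le C_d\,\kappa\,W^{1/(d+1)}\,n^{d/(d+1)}.$$
*In particular, $\mathrm{Reg}\le C\kappa\sqrt{Wn}$ if $d\le1$. If (A4) counts only requests outside an exceptional set of types of probability $\pi$, the bound increases by $C_d\pi n$. With $T$ in place of $\kappa$, the bound holds for every solver.*

Consequently, fresh OSO is asymptotically optimal in rack placement whenever $k$, $W$ and $d$ are fixed and $\mathbb E[\mathrm{OPT}]$ grows linearly in $n$. In bin packing, we can declare sizes below $1/k$ exceptional and take $k=\lceil n^{1/4}\rceil$.

**Corollary 1.** *In bin packing with unit capacity and $q=1$, fresh OSO with a blind solver has regret $o(n)$ for every fixed size distribution on $(0,1]$. The regret is $O(n^{3/4})$ if the distribution has a bounded density.*

**Theorem 2.** *Frozen OSO satisfies:*

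1. *$\mathrm{Reg}\le C\sqrt{WnT}$ for $d\le1$ and every solver;*
2. *$\mathrm{Reg}\le C\big(W\sqrt{kn}+kW^2\log^2(2n)\big)$ for $d=0$ and a blind solver.*

Part 1 follows the telescoping argument of Baxi et al. (2025), with a matching estimate that removes their logarithm and their condition on $q$. Theorem 1 and part 2 need a different argument, because a bound of that kind loses a constant per request when $q=1$.

We fix prices for the request types and consider the resulting Lagrangian bound on $V$. A random request of an optimal plan for $N$ requests uses up, in expectation, at most a fraction $k/N$ of the gap between that bound and $V$ (Lemma 4). This holds for *every* admissible price function. We can therefore apply it to the prices that turn out to be best at the end of a phase of about $N/k$ arrivals. The whole phase then pays for the sampling error only once (Lemma 5). That error is of order $\sqrt N$ with fresh samples and $\sqrt{N/k}$ with a frozen one.

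### 4.3. Theoretical Results: Lower Bounds

**Theorem 3.** *Let $\kappa=\min\{B,T\}\ge\kappa_0$. There is a bin packing instance with capacity $B$ and four integer sizes on which, for suitable blind solvers,*
$$\mathrm{Reg}(\text{fresh})\ge c\min\{n,\kappa\sqrt n\},\qquad \mathrm{Reg}(\text{frozen})\ge c\sqrt{\kappa n}.$$

The solvers in Theorem 3 break ties unfavorably. With both space and power constraints, optimality alone forces the loss.

**Theorem 4.** *Let $k\le n^{1/4}$ and $\kappa\ge\kappa_0$. There is a rack placement instance with three request types and two room designs on which, for every blind solver,*
$$\mathrm{Reg}(\text{fresh})=\Theta(\kappa\sqrt n),\qquad \mathrm{Reg}(\text{frozen})=\Theta(\sqrt{\kappa n}).$$

In both instances, two kinds of demand or supply are balanced on average. A fresh sample shows an imbalance of order $\sqrt n$, so the plan treats that many rooms as surplus and fills each with about $k$ light requests. An arrival is one of these with probability about $k/\sqrt n$, and a single light request spoils the room for its main use. The damage keeps accumulating because the imbalance keeps changing sign. With a frozen sample, the imbalance can build up only to order $\sqrt{n/k}$ before it is corrected.

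Blindness, and the discreteness assumed in part 2 of Theorem 2, are both needed.

**Proposition 1.** *Let $B=100$ and $T\ge\kappa_0$. For suitable solvers that are not blind, the bounds of Theorem 3 hold with $T$ in place of $\kappa$. If sizes may be continuously distributed in $[1/2,B]$, frozen OSO can have regret $c\sqrt{nT}$ even with a blind solver.*

**Discussion.** For a fixed number $W\ge4$ of discrete types and $\kappa\ge\kappa_0$, the worst-case regrets are as follows.

| | Fresh OSO | Frozen OSO |
|---|---|---|
| Arbitrary solver | $\Theta(\min\{n,T\sqrt n\})$ | $\Theta(\sqrt{Tn})$ |
| Blind solver | $\Theta(\min\{n,\kappa\sqrt n\})$ | $\Theta(\sqrt{\kappa n})$, for $\kappa\le n/\log^4n$ |

Shuffling the solver's input thus takes the place of batching. Neither variant dominates the other. With $q=1$ and $k=n^{1/4}$, Theorem 4 gives regret of order $n^{3/4}$ for fresh OSO and $n^{5/8}$ for frozen OSO. On the continuous instance of Proposition 1 with $q=1$, fresh OSO has regret $O(\sqrt n)$, while frozen OSO can have linear regret.

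## 5. Conclusion

Single-sample OSO needs neither large capacities nor large batches when demand is spread over many rooms. Its worst-case regret is governed by the number of requests per room, and redrawing the sample squares that dependence. These results are asymptotic and assume that each plan is exactly optimal. We have not determined the optimal dependence on $W$ and $d$, or whether Theorem 4 extends beyond $k=n^{1/4}$. It also remains open whether a regularizer can remove the factor $\kappa$.

---

# Electronic Companion

## EC.1. Regret Guarantees

### EC.1.1. Preliminaries

All sets and maps are assumed measurable, and loads with more than $n$ requests are discarded. By (A2), any two values of one room differ by at most one. A blind solver has two properties:

- (B1) Given the past, the arrivals, the sample, the shuffled list and the plan, the arrivals of each type occupy uniformly random distinct entries of that type.
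- (B2) In fresh OSO, given only the past, the shuffled list and the plan, the arrivals occupy uniformly random distinct entries of the list.

Property (B2) holds because the entries are i.i.d. and independent of the past.

A *price function* is a nonincreasing map $p$ from types to $[-1,1]$ such that $p(\tau)\ge-\omega$ for every feasible load $\tau$ of a spare room. Here the price of a load or list is the sum of the prices of its requests. Define
$$U_m(\sigma,p)=\sup_{\tau:\ \sigma+\tau\text{ feasible}}\{v_m(\sigma+\tau)-p(\tau)\},\qquad L(s,Z,p)=\sum_mU_m(\sigma_m,p)+p(Z).$$
Empty spare rooms contribute zero. If an optimal plan for $(s,Z)$ adds $\tau_m$ to room $m$, then
$$\gamma_m:=U_m(\sigma_m,p)-v_m(\sigma_m+\tau_m)+p(\tau_m)\ge0,\qquad \sum_m\gamma_m=L(s,Z,p)-V(s,Z).\tag{1}$$

### EC.1.2. Lemmas 1 and 2: Sampled lists have similar values

For lists of equal length, let $\delta(Z,Z')=\max_A|Z(A)-Z'(A)|$. Here $A$ ranges over downward-closed sets of types, and $Z(A)$ counts the entries of $Z$ in $A$.

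**Lemma 1.** *For every state $s$ and price function $p$, both $|V(s,Z)-V(s,Z')|$ and $|p(Z)-p(Z')|$ are at most $2\delta(Z,Z')$.*

*Proof.* Join each entry of $Z$ to the entries of $Z'$ of smaller or equal type. A set $S$ of entries with downward closure $A$ has $Z'(A)\ge|S|-\delta$ neighbors. By the deficiency form of Hall's theorem, all but $\delta$ entries can be matched.

In an optimal plan for $Z$, substitute the matched entries, remove the others, and put the unmatched entries of $Z'$ in new spare rooms. This loses at most $2\delta$, and symmetry gives the first claim. The second follows from $p=-1+\int_{-1}^1\mathbf 1\{p>y\}\,dy$, since each set $\{p>y\}$ is downward closed. $\square$

For an integer $G\ge1$, divide the types into $K=WG^d$ half-open cubic cells of side $1/G$. Let $Z^\downarrow$ replace each entry of $Z$ by the lowest corner of its cell. For $d\ge1$, let $\psi(N)=W^{1/(d+1)}N^{d/(d+1)}$. If $N\ge W$ and $G=\lceil(N/W)^{1/(d+1)}\rceil$, then
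$$N/G\le\psi(N),\qquad K\le2^d\psi(N).\tag{2}$$

**Lemma 2.** *With this $G$, let $Z$ and $Z'$ be i.i.d. lists of the same length, at most $N$, possibly dependent on each other. Then $\mathbb E\,\delta(Z,Z^\downarrow)$ and $\mathbb E\,\delta(Z,Z')$ are at most $C_d\psi(N)$.*

*Proof.* Partition the cells of each class into at most $dG^{d-1}$ diagonals in direction $(1,\dots,1)$. For a diagonal $D$ of probability $\mu_D$, let $E_D$ be the largest absolute deviation from its mean of the count of $Z$ in an initial segment of $D$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the cumulative counts of $m$ i.i.d. points on a line have expected maximal deviation at most $C\sqrt m$. Apply this given the number of entries on $D$, whose mean and variance are at most $N\mu_D$. We get $\mathbb EE_D\le C\sqrt{N\mu_D}$. By Cauchy–Schwarz and (2),
$$\sum_D\mathbb EE_D\le C\sqrt{NdWG^{d-1}}\le C_d\psi(N).$$

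A downward-closed set $A$ contains an initial segment of the corners on each diagonal. Hence $\delta(Z^\downarrow,Z'^\downarrow)\le\sum_D(E_D+E'_D)$, where $E_D'$ refers to $Z'$.

Every cell of that segment except the last lies inside $A$, and later cells are disjoint from $A$. So $\delta(Z,Z^\downarrow)$ is at most the sum over diagonals of the largest cell count, which is at most $dN/G+2\sum_DE_D$. The triangle inequality completes the proof. $\square$

### EC.1.3. Lemma 3: A finite family of prices suffices

Let $\mathcal P(G,R)$ be the set of price functions that are constant on cells and whose values are multiples of $1/R$, for an integer $R\ge1$.

**Lemma 3.** *For every state $s$ and list $Z$,*
$$\min_{p\in\mathcal P(G,R)}L(s,Z,p)\le V(s,Z)+2\delta(Z,Z^\downarrow)+3K+|Z|/R.$$

*Proof.* Let $\mathcal M$ consist of the regular rooms and the nonempty spare rooms. Let $N_j$ count corner $j$ in $Z^\downarrow$, and let $a_j(\tau)$ count it in a load $\tau$ of corner types. Use a variable $x_{m\tau}$ for each feasible addition $\tau$ of corner types to $m\in\mathcal M$, and $z_\tau$ for each such feasible load of a new spare room. Consider
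$$\begin{aligned}\max_{x,z,\nu\ge0}\quad&\sum_{m,\tau}v_m(\sigma_m+\tau)x_{m\tau}-\omega\sum_\tau z_\tau-\sum_j\nu_j\\ \text{s.t.}\quad&\sum_\tau x_{m\tau}=1\quad(m\in\mathcal M),\\&\sum_{m,\tau}a_j(\tau)x_{m\tau}+\sum_\tau a_j(\tau)z_\tau-\nu_j=N_j\quad(j=1,\dots,K).\end{aligned}$$
This program is feasible and bounded. Let $\mathrm{LP}$ be its value.

*Rounding.* A basic optimal solution has at most $|\mathcal M|+K$ positive variables. Call a room fractional if it has two or more. There are at most $K$ fractional rooms. Their positive variables, together with the positive $z_\tau$, number at most $2K$.

Keep the additions of the other rooms, and add nothing to the fractional ones. Open one spare room for each addition in the support of a fractional room, as (A3) allows, and $\lceil z_\tau\rceil$ spare rooms for each $\tau$. This loses at most $3K$ and provides at least $N_j$ slots of type $j$.

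Fill the slots in the non-fractional rooms first. At most $\nu_j$ of those of type $j$ stay empty, each losing at most one, which the objective has already paid for. Empty slots in new spare rooms lose nothing. By Lemma 1,
$$\mathrm{LP}\le V(s,Z^\downarrow)+3K\le V(s,Z)+2\delta(Z,Z^\downarrow)+3K.$$

*Prices.* Duality gives $(y,\bar p)$ with $\sum_my_m+\sum_jN_j\bar p_j=\mathrm{LP}$ and
$$y_m\ge v_m(\sigma_m+\tau)-\bar p(\tau),\qquad\bar p(\tau)\ge-\omega,\qquad\bar p_j\le1,$$
for the loads indexing $x$ and $z$, respectively. Single requests give $\bar p_j\ge-1$.

Set $p(\xi)=\min\{\bar p_j:\text{corner }j\le\xi\}$. This function is nonincreasing and constant on cells. By (A1), replacing each added request with its minimizing corner preserves feasibility and value. Hence $p$ is a price function and $U_m(\sigma_m,p)\le y_m$. Also $p(Z)\le\sum_jN_j\bar p_j$, so $L(s,Z,p)\le\mathrm{LP}$.

Rounding $p$ up to multiples of $1/R$ keeps it a price function, increases no $U_m$, and adds at most $|Z|/R$ to $p(Z)$. $\square$

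### EC.1.4. Lemma 4: Reduced costs are bounded by the duality gap

The *reduced cost* of adding a request $\xi$, in a given position, to the load $\sigma$ of room $m$ is
$$\rho(p)=U_m(\sigma,p)-U_m(\sigma+\xi,p)+p(\xi).$$
It is exactly the decrease in $L$ when $\xi$ moves from the list into the room.

**Lemma 4.** *Reduced costs lie in $[0,3]$. If requests of an optimal plan are placed as planned, in any order, each one that enters room $m$ has reduced cost at most $\gamma_m$.*

*Proof.* Every extension of $\sigma+\xi$ extends $\sigma$, so $\rho\ge0$. By (A1) and (A3), every feasible addition has price at least $-1$. Thus $U_m(\sigma,p)\le\sup v_m+1$, while $U_m(\sigma+\xi,p)\ge\inf v_m$, and so $\rho\le3$.

In any order, the reduced costs of all requests of $\tau_m$ sum to $U_m(\sigma_m,p)-U_m(\sigma_m+\tau_m,p)+p(\tau_m)\le\gamma_m$. Each term is nonnegative. $\square$

### EC.1.5. Lemma 5: A phase pays for sampling error once

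Let $F_t$ be the true batches $t+1,\dots,T$ for fresh OSO, and the sampled batches $t+1,\dots,T$ for frozen OSO. Put $\Phi_t=V(s_t,F_t)$. In both cases,
$$\mathrm{Reg}=\mathbb E[\Phi_0-\Phi_T].$$

Fix a phase consisting of periods $t_0+1,\dots,t_1$. For $t_0\le t\le t_1$, let $Y_t$ consist of the true batches $t+1,\dots,t_1$ followed by $F_{t_1}$. For each period of the phase, define
$$\delta_t=\delta(Z_t,Y_{t-1}),\qquad\Gamma_t(p)=L(s_{t-1},Z_t,p)-V(s_{t-1},Z_t).$$
Place the arrivals of the phase one at a time. Arrival $i$ belongs to period $t(i)$ and has reduced cost $\rho_i(p)$. For a finite family $\mathcal P$ of price functions, let $\eta=\min_{p\in\mathcal P}L(s_{t_1},F_{t_1},p)-\Phi_{t_1}$.

**Lemma 5.** *Suppose there are a filtration $(\mathcal G_i)$, indicators $I_i$ and random weights $\theta_i\ge0$ with $\sum_i\theta_i\le1/4$ such that, for every $p\in\mathcal P$, the sequence $I_i\rho_i(p)$ is adapted and*
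$$\mathbb E[I_i\rho_i(p)\mid\mathcal G_{i-1}]\le\theta_i\Gamma_{t(i)}(p).\tag{3}$$
*Then*
$$\mathbb E[V(s_{t_0},Y_{t_0})-\Phi_{t_1}]\le6\ln|\mathcal P|+\mathbb E\Big[2\eta+16\sum_i\theta_i\delta_{t(i)}+6\sum_i(1-I_i)\Big].$$

*Proof.* Let
$$Q=\max_{p\in\mathcal P}\sum_i\big(I_i\rho_i(p)-2\,\mathbb E[I_i\rho_i(p)\mid\mathcal G_{i-1}]\big).$$
A variable $X\in[0,3]$ satisfies $\mathbb Ee^{X/3}\le1+2\mathbb EX/3\le e^{2\mathbb EX/3}$. Applying this conditionally at each step and summing over $p$ gives $\mathbb Ee^{Q/3}\le|\mathcal P|$. By Jensen's inequality, $\mathbb EQ\le3\ln|\mathcal P|$.

The rest of the argument is pathwise. Let $p$ attain $\eta$, and set
$$x=L(s_{t_0},Y_{t_0},p)-\Phi_{t_1}=\eta+\sum_i\rho_i(p)\ge0.$$
Both $L(s_t,Y_t,p)$ and $V(s_t,Y_t)$ are nonincreasing in $t$, since each step only commits requests of the list. By Lemma 1,
$$\Gamma_t(p)\le L(s_{t-1},Y_{t-1},p)-V(s_{t-1},Y_{t-1})+4\delta_t\le x+4\delta_t.$$
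Therefore, by (3) and Lemma 4,
$$x\le\eta+Q+2\sum_i\theta_i(x+4\delta_{t(i)})+3\sum_i(1-I_i).$$
The coefficient of $x$ on the right is at most $1/2$. Rearrange, use $V(s_{t_0},Y_{t_0})-\Phi_{t_1}\le x$, and take expectations. $\square$

### EC.1.6. Proof of Theorem 1

The case $d=0$ follows from $d=1$ by adding a dummy coordinate. For fresh OSO, $Y_t=F_t$.

Consider a phase that starts with $N$ requests remaining and contains $\ell$ arrivals. We claim that
$$\mathbb E[\Phi_{t_0}-\Phi_{t_1}]\le C_d\psi(N)+6\pi\ell\tag{4}$$
if the phase is a single period or if $\ell\le N/(8k)$. When $N<W$, the loss is at most $2N\le2\psi(N)$. So assume $N\ge W$ and choose $G$ as in (2).

*A single period.* Let $S_t$ be the sample. Optimality of the plan gives $V(s_{t-1},Z_t)=V(s_t,S_t)$. Since $\delta(S_t,F_t)=\delta_t$, two applications of Lemma 1 give $\Phi_{t-1}-\Phi_t\le4\delta_t$. Lemma 2 now gives (4), without the term $6\pi\ell$ and for every solver. Summing over periods yields $\mathrm{Reg}\le C_dT\psi(n)$.

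*A phase with $\ell\le N/(8k)$.* Take $\mathcal P=\mathcal P(G,G)$. Along a line of $G$ cells parallel to the first axis, a price function is a monotone sequence with $2G+1$ possible values. There are $\binom{3G}G\le8^G$ such sequences, so $|\mathcal P|\le8^K$.

Let $\mathcal G_{i-1}$ contain the earlier periods, the shuffled list and plan of period $t(i)$, and the entries occupied by the earlier arrivals of that period. Let $I_i$ indicate that arrival $i$ is not exceptional. By (B2), its entry is uniform among at least $N/2$ entries. At most $k$ non-exceptional entries are planned for each room, so Lemma 4 and (1) give
$$\mathbb E[I_i\rho_i(p)\mid\mathcal G_{i-1}]\le\frac2N\sum_mk\gamma_m=\frac{2k}N\,\Gamma_{t(i)}(p).$$
Lemma 5 applies with $\theta_i=2k/N$. By (2) and Lemmas 2 and 3, each of $\ln|\mathcal P|$, $\mathbb E\eta$ and $\mathbb E\delta_t$ is at most $C_d\psi(N)$. This proves (4).

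*Summing the phases.* While $N\ge8kq$, use a phase of $\lfloor N/(8kq)\rfloor$ periods. Each multiplies $N$ by at most $1-1/(16k)$. Since $d/(d+1)\ge1/2$, the values $\psi(N)$ sum to at most $32k\psi(n)$. Fewer than $8k$ periods remain, and we treat them singly. Hence $\mathrm{Reg}\le C_dk\psi(n)+6\pi n$. $\square$

### EC.1.7. Proof of Theorem 2

*Part 1.* Here $\Phi_t=V(s_{t-1},Z_t)$, and $Z_t$ differs from $F_{t-1}$ in one batch. By Lemmas 1 and 2,
$$\mathbb E[\Phi_{t-1}-\Phi_t]\le C\sqrt{Wq}.\tag{5}$$
For $q<W$, this follows from $\delta\le q$. Summing over $t$ proves part 1.

*Part 2.* Let $\mu_j$ be the probability of type $j$. Consider a phase with $\ell\le N/(8kW)$ arrivals, and take $\mathcal P=\mathcal P(1,n)$. Then $\ln|\mathcal P|\le W\ln(2n+1)$, and $\eta\le3W+1$ by Lemma 3.

Let $n_j$ count type $j$ in $F_{t_1}$. For the first $\lfloor n_j/(4kW)\rfloor$ arrivals of type $j$ in the phase, set $I_i=1$ and $\theta_i=k/n_j$. For all others, set $I_i=\theta_i=0$. Then $\sum_i\theta_i\le1/4$.

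Enlarge the previous filtration by the frozen sample and the types of the current batch. By (B1), an arrival of type $j$ is uniform among at least $n_j$ entries. Lemma 4 and (1) again give (3).

Let $A_j$ count the arrivals of type $j$ in the phase. Since $F_{t_1}$ has at least $N/2$ entries, $A_j-n_j/(4kW)$ has nonpositive mean. Its variance is at most $\mu_jN/(kW)$. Thus
$$\mathbb E\sum_i(1-I_i)\le W+\sum_j\sqrt{\mu_jN/(kW)}\le W+\sqrt{N/k}.$$

Let $\delta^*$ be the largest distance $\delta$ between the true and the sampled batches $t+1,\dots,t_1$, over $t_0\le t\le t_1$. Then $\delta_t\le\delta^*$ and $\Phi_{t_0}\le V(s_{t_0},Y_{t_0})+2\delta^*$. For each type, the difference in counts is a centered random walk when read backward from $t_1$. Doob's $L^2$ inequality gives
$$\mathbb E\delta^*\le\sum_j2\sqrt{2\ell\mu_j}\le\sqrt{N/k}.$$
By Lemma 5, the expected loss of the phase is at most $C(\sqrt{N/k}+W\log(2n))$.

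While $N\ge8kWq$, use phases of $\lfloor N/(8kWq)\rfloor$ periods. Each multiplies $N$ by at most $1-1/(16kW)$. There are $O(kW\log(2n))$ of them, and their values of $\sqrt{N/k}$ sum to $O(W\sqrt{kn})$. At most $\min\{8kW,T\}\le\sqrt{8kWT}$ periods remain. By (5), these cost $O(W\sqrt{kn})$ in total. $\square$

## EC.2. Lower Bounds

### EC.2.1. Lemma 6: Damage accumulates

Fix $\varepsilon=10^{-6}$ and $T'=\lfloor\varepsilon T\rfloor$. The *window* consists of the periods $T'<t\le2T'$. Since $n\ge T\ge\kappa_0$, we may assume that $n$ is large and that $T'\ge\varepsilon T/2\ge1$.

Both instances below have the following structure:

- Each type has probability $1/4$ or $1/2$. One type, called *light*, has probability $1/4$.
- The *damage* $H_t\ge0$ is a function of $s_t$ and is nondecreasing in $t$. We write $H=H_{2T'}$.
- The *imbalance* is $X_t=\Lambda_{t-1}+\sum\chi(\xi)$, where the sum runs over the requests in $s_{t-1}$ and $Z_t$. The function $\chi$ is nonconstant with values in $\{-1,0,1\}$. The offset $\Lambda_t$ is a function of $s_t$, with $|\Lambda_t-\Lambda_{t'}|\le2|H_t-H_{t'}|$.

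For integers $r,g\ge1$, call a period *exposed* if its plan assigns at least $g$ lights to each of $r$ rooms, and each of these rooms adds one to the damage if it receives a light arrival.

**Lemma 6.** *There is an absolute constant $c_1>0$ with the following property. Let $r\le c_1\sqrt n$, and suppose that throughout the window*
$$\mathbb P(|X_t|\ge2r\text{ and period }t\text{ is not exposed})\le0.05.\tag{6}$$
*Then $\mathbb EH\ge cr\min\{T,g\}$ for fresh OSO, and $\mathbb EH\ge cr\min\{T,g,n/r^2\}$ for frozen OSO.*

*Proof.* The number of lights in a batch is at most $q$ and has mean $q/4$. It therefore exceeds $q/8$ with probability at least $1/7$.

Suppose that $\mathbb P(|X_t|\ge2r)\ge0.96$. By (6), with probability at least $0.05$ the period is exposed and has more than $q/8$ light arrivals. By (B1), each of the $r$ rooms then receives one with probability at least $1-(1-g/n)^{q/8}$. Hence
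$$\mathbb E[H_t-H_{t-1}]\ge cr\min\{1,g/T\}.\tag{7}$$

By the Kolmogorov–Rogozin inequality, a sum of $\ell$ independent copies of $\chi(\xi)$ takes any given value with probability at most $C/\sqrt\ell$. So there is an absolute constant $C_1$ such that, for $\ell\ge C_1r^2$, the sum lies in any given interval of length $8r$ with probability at most $0.02$. Choose $c_1$ with $C_1c_1^2\le\varepsilon/2$.

*Fresh OSO.* The sample has at least $n/2\ge C_1r^2$ entries and is independent of the other terms of $X_t$. So (7) holds throughout the window, and summing proves the claim.

*Frozen OSO.* Let $h=\lceil C_1r^2/q\rceil\le T'$. The true batches $t-h+1,\dots,t$ are independent of the sample and of the first $t-h$ periods. Thus
$$\mathbb P\big(|X_t-\Lambda_{t-1}+\Lambda_{t-h}|\ge4r\big)\ge0.98.$$
If $\mathbb E[H_{t-1}-H_{t-h}]\le0.02r$, Markov's inequality gives $|\Lambda_{t-1}-\Lambda_{t-h}|\le2r$ with probability at least $0.98$, and so (7) holds. Whether or not this condition is met,
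$$\mathbb E[H_t-H_{t-1}]+\frac1h\,\mathbb E[H_{t-1}-H_{t-h}]\ge cr\min\{1/h,g/T\}.$$
Over the window, the left sides sum to at most $2\mathbb EH$. Finally, $T/h\ge c\min\{T,n/r^2\}$. $\square$

From now on, we take
$$r=\lfloor c_1\sqrt n\rfloor\ \text{ for fresh OSO},\qquad r=\lceil\sqrt{n/\kappa}\,\rceil\ \text{ for frozen OSO}.\tag{8}$$
Both satisfy $1\le r\le c_1\sqrt n$ when $\kappa_0$ is large.

### EC.2.2. Proof of Theorem 3

**The instance.** Let $B\ge100$ and $b=\lfloor B/10\rfloor$. The four sizes are equally likely:
$$\text{light: }1,\qquad\text{medium: }4b,\qquad\text{large: }B-4b,\qquad\text{huge: }B-3b.$$
A huge item can share a bin only with lights. Any other bin holds at most two non-light items, at most one of them large. A large and a medium item fill a bin exactly. There is room for $2b$ lights beside one huge item, one large item, or two medium items.

Let $\alpha$ count the bins holding a large item and a light; these cannot take a medium item. Let $\beta$ count the bins holding a medium item together with a light or a second medium; these cannot take a large item. Let $n_{\rm med}$, $n_{\rm large}$ and $n_{\rm huge}$ count the items in the state and the list together. The damage is $\alpha+\beta$, and the imbalance is
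$$X=n_{\rm large}-n_{\rm med}+2\beta-\alpha.$$
By the observations above, the number of bins in any plan is at least
$$\max\Big\{n_{\rm huge}+n_{\rm large}+\beta,\ \ n_{\rm huge}+\tfrac12(n_{\rm large}+n_{\rm med}+\alpha)\Big\}.\tag{9}$$

Call a state and list *tidy* if the following hold:

- At most $n/50$ bins are open, and none holds more than $2b$ lights.
- The list has at least $n/5$ huge items, at least $n/5$ large items, and at most $3n/10$ lights.

**Lemma 7.** *For a tidy pair, the optimal number of bins is*
$$n_{\rm huge}+n_{\rm large}+\beta+\lceil\max\{-X,0\}/2\rceil,\tag{10}$$
*and it is attained with at most $2b$ lights in every bin.*

*Proof.* Expression (10) is (9) rounded up. To attain it, add a huge item to each open bin that holds only lights, and a large item to each bin that holds only one medium. Put the other huge and large items in new bins. This uses $n_{\rm huge}+n_{\rm large}+\beta$ bins.

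At least $0.18n$ of the new bins hold a huge item, and they take all listed lights with at most $2b$ each. Counting occupied slots, there are $n_{\rm large}-\alpha+2\beta=n_{\rm med}+X$ slots for medium items. Fill them, and pair any remaining medium items in new bins. $\square$

**The solver.** Call a list *typical* if each size occurs between $n/5$ and $3n/10$ times. Call a bin *lone* if it holds exactly one item. Let $g=\min\{2b,\lfloor n/(5r)\rfloor\}$. On a tidy pair with a typical list, the solver first does the following, provided that the period is in the window and enough lone bins exist:

- If $X\ge2r$, it assigns $g$ lights to each of $r$ lone bins with a large item.
- If $X\le-2r$, it assigns $g$ lights to each of $r$ lone bins with a medium item.

It then completes the plan by Lemma 7. On all other inputs it returns any optimal plan.

The first operation raises $\alpha$ by $r$ and keeps $X\ge0$. The second raises $\beta$ by $r$ and $X$ by $2r$, and keeps $X\le0$. Both preserve tidiness and leave (10) unchanged. So the solver is optimal, and it is blind.

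**Damage.** If $\mathbb EH\ge\varepsilon n/5000$, the damage is already linear. Otherwise we verify (6).

By Hoeffding's inequality, with probability $1-o(1)$ all lists up to period $2T'$ are typical, and then all these pairs are tidy by induction. Also with probability $1-o(1)$, the first $T'$ periods bring at least $\varepsilon n/10$ items of each size.

Call a medium or large arrival a *join* if it enters a nonempty bin. In a period $t\le2T'$ with a typical list, (B1) makes such an arrival uniform among at least $n/5-q\ge n/6$ entries. At most $2\varepsilon n$ bins are nonempty, so at most $4\varepsilon n$ of these entries are planned for nonempty bins. The expected number of joins in such periods is therefore at most $2\varepsilon n\cdot24\varepsilon$.

By Markov's inequality, with probability at least $0.98$ both this number and $H$ are at most $\varepsilon n/50$. A medium or large item is alone in its bin unless that bin has had a join or is counted in the damage. On all these events, throughout the window, the number of lone bins of each of the two kinds is at least
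$$\frac{\varepsilon n}{10}-\frac{2\varepsilon n}{50}-\frac{\varepsilon n}{50}\ge r.$$
This proves (6). In either case, Lemma 6 and (8) give $\mathbb EH\ge c\min\{n,\kappa\sqrt n\}$ for fresh OSO and $\mathbb EH\ge c\sqrt{\kappa n}$ for frozen OSO.

**Regret.** Apply (9) to the final state, and average its two terms with weights $1/3$ and $2/3$. OSO uses at least $n/2+\mathbb EH/3$ bins in expectation. By Lemma 7 for the empty state, the hindsight optimum uses at most $n/2+C\sqrt n$ bins in expectation; atypical lists are exponentially unlikely and need at most $n$ bins.

Thus $\mathrm{Reg}\ge\mathbb EH/3-C\sqrt n$, and the first term dominates when $\kappa_0$ is large. $\square$

### EC.2.3. Proof of Theorem 4

The upper bounds follow from Theorems 1 and 2.

**The instance.** Every room is one row of $2k-1$ tiles. There are $M_1=\lfloor n/4\rfloor$ *small* rooms with power capacity $4$, and $M_2=\lfloor n/8\rfloor$ *big* rooms with power capacity $6$. Cooling and failover constraints are slack.

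| Type | Probability | Racks | Total power | Reward |
|---|---|---|---|---|
| standard | $1/4$ | 1 | $4$ | $8$ |
| filler | $1/2$ | 1 | $6$ | $4$ |
| light | $1/4$ | 2 | $1/k$ | $1/(k-1)$ |

A small room holds one standard request or up to $k-1$ lights. A big room holds one filler, or up to one standard request together with up to $k-1$ lights. Dividing rewards by $9$ gives (A2); we compute with the unscaled rewards.

Let $\alpha$ count the small rooms with a light, $\beta$ the big rooms with a light or a standard request, and $\zeta$ the rejected standard requests. The damage is $\alpha+\beta+\zeta$. Let $n_{\rm std}$ count the standard requests that are placed, rejected or listed, and set
$$X=M_1-\alpha+\beta+\zeta-n_{\rm std}.$$
Equivalently, $X$ is the number of empty small rooms, plus the number of nonempty big rooms with only lights, minus the number of listed standard requests.

**Optimal plans.** Relax the problem of a period in the window by making lights and fillers unlimited. Compared with the best completion without it, a standard request gains:

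- $8$ in a nonempty big room with only lights;
- $7$ in an empty small room;
- $5$ in an empty big room.

Every relaxed optimum fills these three groups in that order. Suppose that the list has at least $n/5$ requests of each type and that
$$k(H_{t-1}+|X_t|)\le n/10.\tag{11}$$
Then the first group is filled completely, and more than $|X_t|$ big rooms are empty. If $X_t\ge0$, exactly $X_t$ empty small rooms receive $k-1$ lights. If $X_t<0$, exactly $-X_t$ empty big rooms receive a standard request and $k-1$ lights.

Such a solution uses at most $n/10$ lights, by (11), and at most $n/8$ fillers. The relaxation is therefore exact, and *every* optimal plan has this form. In particular, $|X_t|\ge2r$ implies that the period is exposed, with $g=k-1$.

**Damage.** If $\mathbb EH\ge n/(10^4k)$, then $\mathbb EH\ge10^{-4}\kappa\sqrt n$, because $k\le n^{1/4}$. Otherwise $H\le n/(100k)$ with probability at least $0.99$.

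The count $n_{\rm std}$ is binomial with parameters $n$ and $1/4$, and $n/k\ge n^{3/4}$. So with probability $1-o(1)$ we have $|M_1-n_{\rm std}|\le n/(100k)$, and the list has at least $n/5$ requests of each type. Since $|X_t|\le H+|M_1-n_{\rm std}|$, these events imply (11), which proves (6).

In either case, $\mathbb EH\ge c\kappa\sqrt n$ for fresh OSO and $\mathbb EH\ge c\sqrt{\kappa n}$ for frozen OSO.

**Regret.** Deduct $6$ for each placed standard request. A small room then earns at most $2$, and at most $1$ if it is counted in $\alpha$. A big room earns at most $4$, and at most $3$ if it is counted in $\beta$. Hence
$$\mathbb E[\mathrm{ALG}]\le6\cdot\frac n4+2M_1+4M_2-\mathbb EH\le\frac{5n}2-\mathbb EH.$$
Putting standard requests in small rooms and fillers in big rooms shows that $\mathbb E[\mathrm{OPT}]\ge5n/2-C\sqrt n$. The lower bounds follow when $\kappa_0$ is large. $\square$

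### EC.2.4. Proof of Proposition 1

Use the instance of EC.2.2 with $B=100$, and put $T$ in place of $\kappa$ in (8). Tell the solver which light entries are arrivals. It now assigns one light to each of the $r$ selected bins, using arrivals first.

An exposed period with more than $q/8$ light arrivals adds at least $\min\{r,q/8\}$ to the damage. So (7), and hence Lemma 6, holds with $n/r$ in place of $g$. The solver remains blind to medium and large entries, so the bound on joins and the rest of EC.2.2 are unchanged. This gives regret at least $c\min\{n,T\sqrt n\}$ for fresh OSO and $c\sqrt{nT}$ for frozen OSO.

For the last claim, draw the size of each light uniformly from $[1/2,1]$. This affects neither (9) nor Lemma 7. In frozen OSO, from period 2 onward, the light arrivals are almost surely the light entries whose sizes were absent from the previous list. A blind solver can therefore identify them and act as above. $\square$
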